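# Distributed Predictive Control for Networked Systems without Uniform Stabilizability: Competitiveness and the Price of Locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed online control of linear time-invariant networks that need not be stabilizable uniformly in their size. We assume instead that the system matrices are bounded and that the Hautus margin $\sigma_{\min}[\lambda I-A\;\;B]$ is at least $\sigma|\lambda-1|$ for $|\lambda|\ge1$, which allows conserved quantities. For smooth, strongly convex costs that vanish at their minimizer $0$, we construct a controller whose messages travel a bounded number of hops per step and whose cost is within a constant factor of the offline optimum. Both constants are independent of the graph and the horizon, and no forecasts are needed. No margin that vanishes faster than linearly gives such a guarantee, even for centralized controllers with forecasts. For time-invariant quadratic costs and independent zero-mean disturbances, relaying at $\kappa$ hops per step comes within a factor $1+O(1/\kappa)$ of the best centralized controller. For flow networks with unit quadratic costs, we find the exact optimal worst-case competitive ratio in the limit of long forecasts. It is $2+\Theta(1/\kappa)$.

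## I. INTRODUCTION

In a power grid, a supply chain or a vehicle platoon, each agent acts on data from a limited part of the network and before the future is known. A basic question is how much this loses against a planner who sees everything, and whether the loss grows with the network.

One line of work answers through *spatial decay*. The gains of the optimal centralized controller decay with distance [2], so truncating them loses little [3]. Decay of closed-loop responses gives related guarantees in system level synthesis [4].

A second line uses *temporal decay*. A predictive controller depends only weakly on the far future, so its regret is exponentially small in the forecast length [5], [6]. The two effects were combined for networked online optimization in [7], and for networked control by Xu, Kar and Qu [1]. In their algorithm every agent solves a predictive control problem on its $\kappa$-hop neighborhood with $k$ steps of forecasts. Its regret decays exponentially in $\kappa$ and $k$.

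The decay rates are independent of the network only if it is *uniformly* stabilizable. This fails for many networks that motivate the subject. If the inputs only move a conserved quantity between neighbors, an imbalance spread over distance $n$ takes time of order $n$ to remove with bounded effort. The same degeneration occurs in platoons [8] and in diffusive networks with sparse actuators, and simple local feedback laws are known to deteriorate with size [9]. This leads to the following problem: *can a distributed controller remain competitive when there is no exponential decay to exploit, and what does locality then cost?*

**Contribution**: We answer both questions for networks whose Hautus margin may vanish linearly at $\lambda=1$. This class contains all uniformly stabilizable networks, as well as flow networks, symmetric diffusive networks with arbitrary actuators, and platoons.

- For well-conditioned convex costs, we construct a controller whose communication speed and competitive ratio do not depend on the graph or the horizon (Theorem 1). If the margin at $\lambda=1$ is $\sigma_0>0$, its ratio also tends to one exponentially in $\sigma_0k$.
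- For time-invariant quadratic costs and independent zero-mean disturbances, speed $\kappa$ loses only a factor $1+O(1/\kappa)$ against the best centralized controller with the same forecasts (Theorem 2).
- Linear vanishing is the threshold. A class defined by any faster rate has no competitive guarantee (Theorem 3).
- For flow networks with unit quadratic costs, we compute the optimal worst-case ratio at every speed in the limit of long forecasts (Theorem 4). Without forecasts, an explicit nearest-neighbor controller has the best ratio of any centralized controller, on every graph.

Our dynamics are time-invariant, known and unconstrained. Our agents store and relay data, which the algorithm of [1] does not require.

**Notation**: Norms are Euclidean or induced, and $[T]=\{0,\dots,T\}$. We write $\sigma_{\min}(X)=\min_{\|v\|=1}\|X^*v\|$ and $X^\dagger$ for the pseudo-inverse. The open unit disc is $\mathbb D$ and the open right half-plane is $\mathbb H$. For $b\ge0$ let
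$$\Gamma(b)=\tfrac12\big(b+\sqrt{b^2+4}\big),\qquad\text{so that}\qquad \Gamma(b)-\Gamma(b)^{-1}=b .$$

## II. Problem Setup and Preliminaries

### A. Problem Setting

Let $\mathcal G$ be a finite connected graph with $N$ nodes and distance $\operatorname{dist}$. Its degrees and growth are unrestricted. A block matrix $X$ has *range* $r$ if $X[i,j]=0$ whenever $\operatorname{dist}(i,j)>r$. The dynamics are
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=\bar x,\tag{1}$$
where $A$ and $B$ are real and have range $1$. Put $z_t=(x_t,u_t)$, $d_0=\bar x$ and $d_{t+1}=w_t$. The objective is
$$\operatorname{cost}(z)=\sum_{t\in[T]}\sum_i f_t[i](z_t[i]).$$
The input $u_T$ has no effect and is kept only to simplify notation. The offline optimum $OPT$ knows all data in advance, and its trajectory is $z^*$.

**Definition 1.** Let $\kappa\ge1$ and $k\ge0$ be integers. A controller is *$(\kappa,k)$-local* if $u_t[i]$ depends only on those $d_\tau[j]$ and $f_\tau[j]$ with
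$$\tau\le t+k,\qquad \operatorname{dist}(i,j)\le\kappa\,(t+k-\tau+1).\tag{2}$$
It is *centralized with $k$-step forecasts* if only the first restriction is imposed.

Thus a datum is announced $k$ steps ahead within $\kappa$ hops of its node, and is then relayed at $\kappa$ hops per step. Controllers may be nonlinear or randomized and may depend on $T$. By induction on $t$, a controller that observes states and $k$-step forecasts within $\kappa$ hops, as in [1], is $(\kappa+1,k)$-local.

**Definition 2.** A controller $ALG$ is *$\gamma$-competitive* if $\operatorname{cost}(ALG)\le\gamma\operatorname{cost}(OPT)$ for every horizon and all data. For a randomized controller the left side is an expectation.

### B. Responses as Power Series

A matrix power series $R(\zeta)=\sum_{t\ge0}R_t\zeta^t$ acts by convolution on sequences indexed by $[T]$, with $\zeta$ the unit delay. The norm of this operator is at most $\|R\|_\infty:=\sup_{\zeta\in\mathbb D}\|R(\zeta)\|$ for every $T$. We say that $R$ has *speed* $\kappa$ if each $R_t$ has range $\kappa(t+1)$. Ranges and speeds add under products.

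The dynamics (1) read $Mz=d$, where
$$M(\zeta)=[\,I-\zeta A\;\;\;-\zeta B\,].$$
If a real series $R$ of speed $\kappa$ satisfies $MR=I$, then $z=Rd$ is the trajectory of a $(\kappa,0)$-local controller. This is the system level parametrization [14] under a cone constraint of the kind studied in [13].

## III. Background

### A. The Stabilizability Margin

The Hautus test says that $(A,B)$ is stabilizable exactly when $\sigma_{\min}[\lambda I-A\;\;B]>0$ for all $|\lambda|\ge1$. The value at $\lambda=1$,
$$\sigma_0:=\sigma_{\min}[\,I-A\;\;B\,],$$
measures how well constant disturbances can be rejected. A bounded gain that gives uniform exponential stability forces $\sigma_0$ to be bounded below. A conserved quantity forces $\sigma_0=0$. On a flow network, the margin on the complement of the total mass is the square root of the Laplacian's spectral gap. It is of order $1/N$ on a path with unit weights.

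### B. Prior Results

The guarantee in [1] assumes a controllability bound, stabilizability of truncated subsystems and subexponential growth of the graph. Its constants depend on $N$, and its thresholds for $\kappa$ and $k$ diverge as the margin vanishes. The bounds in [3], [5] also deteriorate in this limit. A flow network is treated as an example in [10], where the cost of correcting the state scales with the pseudo-inverse of the incidence matrix.

Optimal centralized competitive controllers for a given stabilizable linear-quadratic system were found in [11], [12]. An explicit sparse controller is $H_\infty$-optimal when the state matrix is symmetric and Hurwitz [15]. An $H_\infty$ bound constrains only the worst disturbance, whereas a competitive bound compares with the optimum on each disturbance. To our knowledge, no graph-independent competitive guarantee was known for the class considered here.

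## IV. Algorithm Design

Every feasible trajectory $z^\circ$ satisfies $d=Mz^\circ$, so the response $z=Rd$ equals $RMz^\circ$. We therefore look for a right inverse $R$ of bounded speed for which the *projection* $RM$ is bounded. The inverse $R$ itself may be unbounded.

### A. Flow Networks

First consider $A=I$ with an arbitrary real input matrix $D$, where $\|D\|\le\beta$ and $\beta>0$. For $b\in[0,\beta]$ put $a=b/\beta$ and $\Gamma=\Gamma(\beta)$. Let $\varphi$ be the unique power series in $\zeta$ with
$$\varphi=a+\zeta\varphi-a\zeta\varphi^2,\tag{3}$$
and define
$$X=\frac{\varphi/a}{1-\Gamma^{-2}\zeta\varphi^2},\qquad U=-\Gamma^{-1}\varphi X.\tag{4}$$

By induction, $\varphi_t$ is an odd polynomial in $b$ of degree at most $2t+1$. In particular $\varphi/a$ is defined at $a=0$. Hence $X_t=P_t(b^2)$ and $U_t=bQ_t(b^2)$ for polynomials $P_t,Q_t$ of degree at most $t$. Let $X_D$ and $U_D$ be the series with coefficients $P_t(DD^\top)$ and $D^\top Q_t(DD^\top)$. They are the responses of the dynamic feedback $u=-\Gamma^{-1}\varphi\,x$.

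### B. Extending to General Networks and Forecasts

For a general network, put
$$J=[\,I\;\;0\,],\qquad D=M(1)=[\,I-A\;\;\;-B\,],\qquad \beta=1+L,$$
where $L$ bounds $\|[A\;\;B]\|$. We run the flow controller on a virtual network with input matrix $D$. The virtual and true dynamics differ only by a time increment. Lemma 1 below provides a right inverse $S$ of $M$ that has bounded speed and bounded gain on increments. The resulting response is
$$R=-U_D+(1-\zeta)\,S\,(X_D+JU_D).\tag{5}$$

Forecasts enter through a plan $\hat z$, which need not satisfy the dynamics.

**Algorithm 1** (Plan and Correct, $PAC_k$). At each time $t$, each agent $i$:

1. computes its part $\hat z_t[i]$ of the plan;
2. collects the residuals $(d-M\hat z)_\tau[j]$, $\tau\le t$, for $j$ within the range of $R_{t-\tau}$;
3. applies the input component at $(t,i)$ of $z=\hat z+R(d-M\hat z)$.

The *default plan* comes from the dual function
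$$h(v)=\min_z\{\operatorname{cost}(z)-\langle v,Mz-d\rangle\},$$
whose minimizer we call $z(v)$. Take $m=\max(0,\lfloor k/3\rfloor-1)$ steps of Nesterov's method [19] from $v=0$, and set $\hat z=z(v_m)$. If $\sigma_0=0$, set $\hat z=0$. Trading forecast length for gradient steps follows [20].

## V. Main Results

### A. General Networks

**Assumption 1.** There are $L\ge1$ and $\sigma\in(0,1]$ such that $\|[A\;\;B]\|\le L$ and
$$\sigma_{\min}[\,\lambda I-A\;\;B\,]\ge\sigma|\lambda-1|\qquad\text{for all }|\lambda|\ge1.\tag{6}$$

This is a condition on the centralized system only. It allows $\sigma_0=0$, so the network need not be stabilizable. Section VII verifies it in examples.

**Assumption 2.** Each $f_t[i]$ is nonnegative, $\mu$-strongly convex and $\ell$-smooth, and $f_t[i](0)=0$. We write $\chi=\ell/\mu$.

**Theorem 1.** *Under Assumptions 1 and 2, there are positive constants $\kappa_0,C,c$, depending only on $L$ and $\sigma$, such that the following hold for every graph, every horizon and all data.*

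*(a) With any plan $\hat z$, Algorithm 1 satisfies*
$$\operatorname{cost}(z)-\operatorname{cost}(OPT)\le C\ell\,\|\hat z-z^*\|^2 .$$

*(b) For every $k\ge0$, Algorithm 1 with the default plan is $(\kappa_0,k)$-local and*
$$\operatorname{cost}(PAC_k)\le\Big(1+C\chi\,e^{-c\,\sigma_0k/\sqrt\chi}\Big)\operatorname{cost}(OPT).\tag{7}$$

The margin $\sigma_0$ appears only in the exponent. When it is bounded below, (7) gives exponential near-optimality at a fixed communication speed. When it vanishes, or when there are no forecasts, the ratio is still at most $1+C\chi$.

Part (a) covers plans computed from inexact forecasts. It needs no accuracy condition, because the correction uses realized disturbances. The constants from the general proof are large, and we have not optimized them.

The next result compares with a centralized controller that faces the same uncertainty.

**Theorem 2.** *Let Assumptions 1 and 2 hold with time-invariant quadratic costs. Let the $d_t[i]$ be independent, with zero mean and finite variance. For every $T$, $k\ge0$ and $\kappa\ge\kappa_0$, some linear $(\kappa,k)$-local controller has expected cost at most*
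$$\big(1+C\sqrt\chi/\kappa\big)^2$$
*times the least expected cost of a centralized controller with $k$-step forecasts. Here $C$ and $\kappa_0$ depend only on $L$ and $\sigma$.*

This controller is designed offline from the full model, and only its execution is local. We next show that the linear rate in (6) cannot be weakened.

**Theorem 3.** *Let $0\le\psi(r)\le r/2$ for $r\ge0$, with $\psi(r)/r\to0$ as $r\to0$. For every $k$ and $\gamma$ there is a system with $\|[A\;\;B]\|\le2$ and*
$$\sigma_{\min}[\,\lambda I-A\;\;B\,]\ge\psi(|\lambda-1|)\qquad(|\lambda|\ge1)$$
*on which no centralized controller with $k$-step forecasts is $\gamma$-competitive for the cost $\|z\|^2$.*

This is a threshold for classes of systems. An individual system may be competitively controllable without satisfying (6).

### B. Flow Networks

A *flow network* has $A=I$ and a weighted incidence matrix $B$, with each edge operated by one of its endpoints. We take $\bar x=0$ and $\operatorname{cost}(z)=\|z\|^2$. Let $\mathrm{CR}_\beta(\kappa,k)$ be the infimum of those $\gamma$ for which every flow network with $\|B\|\le\beta$ has a $\gamma$-competitive $(\kappa,k)$-local controller.

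**Theorem 4.** *For all $\beta>0$, $\kappa\ge1$ and $k\ge0$,*
$$\mathrm{CR}_\beta(\kappa,k)\;\ge\;\lim_{k'\to\infty}\mathrm{CR}_\beta(\kappa,k')\;=\;1+\Gamma(\beta/\kappa)^2 .\tag{8}$$
*Moreover, on every flow network with $\|B\|=\beta$, the controller (4) is $(1,0)$-local and $(1+\Gamma(\beta)^2)$-competitive. No centralized controller without forecasts has a smaller ratio on that network.*

The value in (8) is $2+\beta/\kappa+O(\kappa^{-2})$. Under Assumption 1 alone, therefore, no fixed forecast length brings the ratio below $2$ on all networks. The gain from faster communication is polynomial rather than exponential.

## VI. Proof

We prove Theorem 1 here and Theorems 2–4 in the Appendix. There are three steps.

**Step 1**: Turn the pointwise condition (6) into a causal right inverse $S$ of bounded speed, with $(1-\zeta)S$ bounded.

**Step 2**: Show that the flow controller (4) is competitive for every input matrix.

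**Step 3**: Factor the true and virtual dynamics through each other, and analyze the plan.

### A. Proof of Step 1

**Lemma 1.** *Under Assumption 1 there is a real series $S$ of speed $\kappa_S$ with $MS=I$ and $\|(1-\zeta)S\|_\infty\le C_S$. The constants depend only on $L$ and $\sigma$.*

The pseudo-inverse $M(\zeta)^\dagger$ has the right size, but it is neither holomorphic nor local. We make it holomorphic with a weighted reproducing kernel, in the spirit of the weighted integral formulas of [17]. We then delay each spatial scale until its data can arrive. In this proof, implied constants depend only on $L$ and $\sigma$.

*Proof.* **Enlarging the disc.** Putting $\lambda=1/\zeta$ in (6) gives $\sigma_{\min}M(\zeta)\ge\sigma|1-\zeta|$ for $|\zeta|\le1$. Let $\vartheta=\sigma/(4L)$ and $p=1+2\vartheta/\pi$. For $\xi\in\mathbb H$ define
$$s=\xi^p,\qquad \zeta(\xi)=\frac{1-s}{1+s},\qquad \delta(\xi)=|1-\zeta(\xi)|=\frac{2|s|}{|1+s|},\qquad M_\xi=M(\zeta(\xi)).$$
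The sector $\Sigma=\{|\arg\xi|<\pi/(2p)\}$ is mapped conformally onto $\mathbb D$. Since $|\arg s|<\pi/2+1/4$, we have $|1+s|\ge\frac12\max(1,|s|)$. Hence $\delta\le4$ and $\|M_\xi\|\le1+5L$.

If $\operatorname{Re}s<0$, rotate $s$ through an angle less than $\vartheta$ to a point $s'$ on the imaginary axis. This moves $\zeta$ to the unit circle, by a distance
$$\frac{2|s-s'|}{|1+s|\,|1+s'|}\le\vartheta\,\delta(\xi).$$
Since $M$ is $L$-Lipschitz, on all of $\mathbb H$ we obtain
$$\sigma_{\min}M_\xi\ge\big(\sigma(1-\vartheta)-L\vartheta\big)\delta(\xi)\ge\tfrac12\sigma\,\delta(\xi).$$

For $\xi,\eta\in\mathbb H$ let $\varrho=|\xi-\eta|/|\xi+\bar\eta|<1$. From $|\xi+\bar\eta|\le|\xi-\eta|+2|\eta|$ we get $|\xi-\eta|\le2\varrho|\eta|/(1-\varrho)$. Integrate the derivative of $\xi^p$ along the segment from $\eta$ to $\xi$ and use $p\le2$. This gives
$$\frac{|\zeta(\xi)-\zeta(\eta)|}{\delta(\eta)}=\frac{|\xi^p-\eta^p|}{|\eta|^p\,|1+\xi^p|}\le g(\varrho):=\frac{16\varrho}{(1-\varrho)^2}.$$
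With $G_\eta=M_\eta^\dagger$ it follows that
$$\|G_\eta\|\le\frac2{\sigma\delta(\eta)},\qquad \|(M_\xi-M_\eta)G_\eta\|\le\frac{2L}\sigma g(\varrho),\qquad \frac{\delta(\xi)}{\delta(\eta)}\le1+g(\varrho).\tag{9}$$

**A holomorphic right inverse.** For an integer $n\ge6$ put
$$K(\xi,\eta)=\frac{2n-1}\pi\Big(\frac\xi\eta\Big)^n\frac{(2\operatorname{Re}\eta)^{2n-2}}{(\xi+\bar\eta)^{2n}},\qquad W(\xi)=\Big(\frac{\operatorname{Re}\xi}{|\xi|}\Big)^n,$$
and let $\|F\|_W=\sup_{\xi\in\mathbb H}W(\xi)\|F(\xi)\|$. Write $d^2\eta$ for area measure.

The substitution $y=(\eta-\xi)/(\eta+\bar\xi)$ maps $\mathbb H$ onto $\mathbb D$. It satisfies $|y|=\varrho$ and
$$1-|y|^2=\frac{4\operatorname{Re}\xi\operatorname{Re}\eta}{|\xi+\bar\eta|^2},\qquad \frac{d^2\eta}{(2\operatorname{Re}\eta)^2}=\frac{d^2y}{(1-|y|^2)^2}.$$
Consequently, for every measurable $\phi\ge0$,
$$\int_{\mathbb H}|K(\xi,\eta)|\frac{W(\xi)}{W(\eta)}\phi(\varrho)\,d^2\eta=(2n-1)\int_0^1\phi(\varrho)(1-\varrho^2)^{n-2}\,2\varrho\,d\varrho=:I_n[\phi].\tag{10}$$
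The same substitution gives
$$K(\xi,\eta)\,d^2\eta=(\xi/\eta)^n(1-y)^{-2n}\cdot\tfrac{2n-1}\pi(1-|y|^2)^{2n-2}\,d^2y .$$
The first factor is holomorphic in $y$ and equals $1$ at $y=0$. The second is a radial probability measure. By the mean value property, with absolute convergence from (10),
$$\int_{\mathbb H}K(\xi,\eta)F(\eta)\,d^2\eta=F(\xi)\quad\text{if $F$ is holomorphic and }\|F\|_W<\infty.\tag{11}$$

We have $g\le64\varrho(1-\varrho^2)^{-2}$. Hence $I_n[(1+g)^2]<\infty$, and the Cauchy–Schwarz inequality gives
$$I_n[g]\le\frac{64(2n-1)}{(n-3)\sqrt{n-2}}.$$
Fix $n$ so that $(2L/\sigma)I_n[g]\le\frac12$, and define
$$(\mathcal TF)(\xi)=\int_{\mathbb H}K(\xi,\eta)(M_\xi-M_\eta)G_\eta F(\eta)\,d^2\eta .$$
By (9) and (10), $\|\mathcal TF\|_W\le\frac12\|F\|_W$. The integrand is holomorphic in $\xi$ and is dominated locally uniformly in $\xi$, so $\mathcal TF$ is holomorphic.

Thus $F=\sum_{j\ge0}(-\mathcal T)^jI$ is holomorphic, has $\|F\|_W\le2$, and solves $F+\mathcal TF=I$. By (11) and $M_\eta G_\eta=I$,
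$$\int_{\mathbb H}K(\xi,\eta)\,M_\xi G_\eta F(\eta)\,d^2\eta=I.\tag{12}$$

**Finite range.** Let $0<\varepsilon<1$. The spectrum of $M_\eta M_\eta^*$ lies in $[\sigma^2\delta(\eta)^2/4,\,(1+5L)^2]$. A shifted Chebyshev polynomial $e$ of degree $O(\delta(\eta)^{-1}\log(2/\varepsilon))$ has $e(0)=1$ and $|e|\le\varepsilon$ on this interval. Put
$$G^\varepsilon_\eta=G_\eta\big(I-e(M_\eta M_\eta^*)\big).$$
This is $M_\eta^*$ times a polynomial in $M_\eta M_\eta^*$. It has range $r_\varepsilon/\delta(\eta)$, where $r_\varepsilon$ depends only on $\varepsilon,L,\sigma$.

Call a function $H$ on $\mathbb H$ *localized* if, for each $\varepsilon$, there is a measurable $H^\varepsilon$ such that $\|H-H^\varepsilon\|_W\le\varepsilon$ and $H^\varepsilon(\eta)$ has range $r'_\varepsilon/\delta(\eta)$. Here $r'_\varepsilon$ must be the same for all networks with the given $L$ and $\sigma$. The constant function $I$ is localized.

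If $H$ is localized and $\|H\|_W\le1$, then $\mathcal TH$ is localized. To see this, restrict its integral to $\varrho\le\varrho_0<1$ and replace $G,H$ by $G^\varepsilon,H^\varepsilon$. The error in $\|\cdot\|_W$ is at most
$$(2L/\sigma)\,I_n[g\mathbf 1_{\varrho>\varrho_0}]+O(\varepsilon),$$
which can be made arbitrarily small. By (9), the value of the new integral at $\xi$ has range
$$\big(4+(r_\varepsilon+r'_\varepsilon)(1+g(\varrho_0))\big)/\delta(\xi).$$
Since $\|\mathcal T^jI\|_W\le2^{-j}$, we conclude that $F$ is localized.

In particular, $G^\varepsilon_\eta F^\varepsilon(\eta)$ has range $r/\delta(\eta)$ for some $r=r(\varepsilon,L,\sigma)$, and
$$G^\varepsilon_\eta F^\varepsilon(\eta)=G_\eta\tilde F(\eta),\qquad\|\tilde F-F\|_W\le4\varepsilon .$$

**Delays.** For an integer $\nu\ge1$ let $t(\eta)=\lfloor r/(\nu\delta(\eta))\rfloor$. For $\xi\in\Sigma$ and $\zeta=\zeta(\xi)$, define the holomorphic function
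$$\tilde S(\zeta)=\int_{\mathbb H}K(\xi,\eta)\,\zeta^{t(\eta)}\,G_\eta\tilde F(\eta)\,d^2\eta .$$
Block $(i,j)$ receives contributions only from points $\eta$ with $t(\eta)\ge\lfloor\operatorname{dist}(i,j)/\nu\rfloor$. It vanishes to that order at $\zeta=0$, so $\tilde S$ has speed $\nu$.

On $\Sigma$ we have $W\ge\cos^n(\pi/(2p))>0$ and
$$|\zeta^{t(\eta)}-1|\le t(\eta)\,\delta(\xi)\le(r/\nu)(1+g(\varrho)).$$
Also $\|M_\xi G_\eta\|\le1+(2L/\sigma)g(\varrho)$. Write
$$\zeta^{t}\tilde F-F=\zeta^t(\tilde F-F)+(\zeta^t-1)F .$$
Then (9), (10) and (12) give
$$\|I-M\tilde S\|_\infty=O(\varepsilon+r/\nu),\qquad\|(1-\zeta)\tilde S\|_\infty=O(1).$$
Choose first $\varepsilon$ and then $\nu$ so that $\Delta=I-M\tilde S$ has $\|\Delta\|_\infty\le1/(2L+4)$.

It remains to remove the defect without losing the speed bound. Put $S'=\tilde S+J^\top\Delta(0)$. Its defect is
$$\Delta'=I-MS'=\Delta-(I-\zeta A)\Delta(0).$$
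We have $\|\Delta'\|_\infty\le\frac12$ and $\Delta'_0=0$. For $t\ge1$, the coefficient $\Delta'_t$ has range $\nu(t+1)\le2\nu t$. Hence coefficient $t$ of $(I-\Delta')^{-1}$ has range $2\nu t$.

The series $S=S'(I-\Delta')^{-1}$ therefore has speed $2\nu$ and satisfies $MS=I$ and $\|(1-\zeta)S\|_\infty=O(1)$. Averaging $S(\zeta)$ with $\overline{S(\bar\zeta)}$ makes it real and preserves these properties. ∎

### B. Proof of Step 2 (Flow Controller)

Write $M_D=[\,(1-\zeta)I\;\;-\zeta D\,]$, and let $R_D$ be $X_D$ stacked above $U_D$.

**Lemma 2.** *If $\|D\|\le\beta$, then $M_DR_D=I$ and $\|R_DM_D\|_\infty^2\le1+\Gamma(\beta)^2$. If $D$ has range $1$, then $R_D$ has speed $2$. If $DD^\top$ also has range $1$, then $R_D$ has speed $1$.*

*Proof.* The speeds follow from the degree bounds in Section IV-A. By the singular value decomposition, the other claims reduce to a scalar $D=b\in[0,\beta]$.

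We first show that $|\varphi|\le1$ on $\mathbb D$. If $a=1$, then $\varphi=1$. If $a<1$, equation (3) says that $\varphi$ is the fixed point of
$$f\mapsto\frac{a+\zeta f}{1+a\zeta f}.$$
This map preserves the holomorphic functions bounded by $1$, and each iteration fixes one more Taylor coefficient. Its iterates from $f=0$ therefore converge locally uniformly to $\varphi$. (This is the classical Schur function with constant parameters [18].)

Equation (3) gives $(1-\zeta)\varphi/a=1-\zeta\varphi^2$, so
$$(1-\zeta)X=\frac{1-\zeta\varphi^2}{1-\Gamma^{-2}\zeta\varphi^2},\qquad bX=\frac{\beta\varphi}{1-\Gamma^{-2}\zeta\varphi^2}.$$
Thus $R_DM_D$ is bounded and holomorphic on $\mathbb D$. Using $\beta=\Gamma-\Gamma^{-1}$, we find
$$(1-\zeta)X-\zeta bU=1,\qquad bX-(1-\zeta)U=\Gamma\varphi .$$
The first identity is $M_DR_D=I$. For $|\zeta|=1$, the rows $(1-\zeta,-\zeta b)$ and $(b,-(1-\zeta))$ are orthogonal and have equal length. Almost everywhere on the circle, therefore,
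$$\|R_DM_D\|^2=(|X|^2+|U|^2)(|1-\zeta|^2+b^2)=1+\Gamma^2|\varphi|^2\le1+\Gamma^2 .$$
The maximum principle for bounded holomorphic functions completes the proof. ∎

### C. Proof of Step 3 (Regret)

*Proof of Theorem 1.* With $D=M(1)$ we have $M=(1-\zeta)J+\zeta D$. Define
$$P=\begin{bmatrix}J\\-I\end{bmatrix},\qquad Q=\big[\,(1-\zeta)S\;\;\;\;(1-\zeta)SJ-I\,\big].$$
Then $M=M_DP$, and $MS=I$ gives $MQ=M_D$. The response (5) is $R=QR_D$. By Lemmas 1 and 2, it has speed $\kappa_0:=\kappa_S+2$ and satisfies
$$MR=I,\qquad\|RM\|_\infty=\|Q\,(R_DM_D)\,P\|_\infty\le C_1,\tag{13}$$
where $C_1=(1+2C_S)\sqrt{2+2\Gamma(1+L)^2}$.

*Part (a).* The output $z$ satisfies $Mz=d$, so it is the realized trajectory. Since $d=Mz^*$,
$$z-z^*=(I-RM)(\hat z-z^*).$$
The gradient of the cost at $z^*$ is orthogonal to $\ker M$, which contains $z-z^*$. By smoothness,
$$\operatorname{cost}(z)-\operatorname{cost}(z^*)\le\tfrac\ell2(1+C_1)^2\|\hat z-z^*\|^2 .$$

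*Part (b).* If $\sigma_0=0$ or $m=0$, then $\hat z=0$ and the controller is $(\kappa_0,0)$-local. Part (a) and $\operatorname{cost}(z^*)\ge\frac\mu2\|z^*\|^2$ give (7), because the exponential factor is then bounded below by a constant.

Otherwise, $\sigma_{\min}M(\zeta)$ is at least $\sigma|1-\zeta|$ and at least $\sigma_0-L|1-\zeta|$ on $\mathbb D$. It is therefore at least $\sigma\sigma_0/(\sigma+L)$. Since $R=(RM)M^\dagger$ pointwise, (13) gives $\|R\|_\infty\le C_2/\sigma_0$ with $C_2=C_1(\sigma+L)/\sigma$. On every finite horizon, $v=R^\top M^\top v$ then yields
$$\|M^\top v\|\ge(\sigma_0/C_2)\|v\|.$$

The convex conjugate of the cost is $1/\ell$-strongly convex and $1/\mu$-smooth. Hence $h$ is strongly concave with modulus $\alpha=\sigma_0^2/(C_2^2\ell)$ and smooth with constant $\Lambda=(1+L)^2/\mu$. For such a function, $m$ steps of Nesterov's method multiply the optimality gap by at most $2e^{-m\sqrt{\alpha/\Lambda}}$ [19, Sec. 2.2].

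Here $h(0)=0$ and $\max h=\operatorname{cost}(OPT)$. Strong convexity of the Lagrangian in $z$ gives
$$\tfrac\mu2\|\hat z-z^*\|^2\le\operatorname{cost}(OPT)-h(v_m)\le2e^{-m\sqrt{\alpha/\Lambda}}\operatorname{cost}(OPT).$$
Together with part (a) and $m\ge k/3-2$, this proves (7).

It remains to check locality. The costs are separable, and $\nabla h(v)=d-Mz(v)$. Each gradient step therefore looks one step ahead and two hops away. So the plan and the residual at $(\tau,j)$ use data at times up to $\tau+m+1$ and within $2m+2$ hops of $j$.

It follows that $u_t[i]$ uses only data at points $(\tau',j')$ for which, for some $\tau\le t$,
$$\tau'\le\tau+m+1,\qquad\operatorname{dist}(i,j')\le\kappa_0(t-\tau+1)+2m+2 .$$
Since $k\ge3m+3$, these points satisfy (2) with $\kappa=\kappa_0$. ∎

## VII. Examples

Suppose some gain $K$, possibly centralized, gives Ritt's resolvent bound [16]:
$$\|(\lambda I-A+BK)^{-1}\|\le\rho/|\lambda-1|\qquad(|\lambda|>1).$$
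Then (6) holds with $\sigma=1/(\rho\sqrt{1+\|K\|^2})$. This covers the following networks.

- *Uniformly stabilizable networks.* If $\|(A-BK)^t\|\le L_0\gamma_0^t$ with $\gamma_0<1$, take $\rho=2L_0/(1-\gamma_0)$.
- *Storage and flow networks.* If $A=I$, take $K=0$ and $\rho=1$, for any $B$.
- *Thermal and consensus networks.* If $A$ is symmetric with spectrum in $[0,1]$, take $K=0$ and $\rho=2$, however sparse the actuators are.
- *Platoons and swing dynamics.* Suppose spacings or angle differences obey $p_{t+1}=p_t+Ev_t$, and velocities obey $v_{t+1}=A_{21}p_t+A_{22}v_t+u_t$. The gain $K=[A_{21}\;\;A_{22}]$ makes the closed loop an idempotent $\Pi$. Its resolvent is $\Pi/(\lambda-1)+(I-\Pi)/\lambda$, so $\rho$ depends only on $\|E\|$.

When $K$ has bounded range, Step 1 can be skipped. One takes for $S$ the closed-loop response of $K$, and $C_1$ is then polynomial in $L$, $\rho$ and $\|K\|$.

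Bounded powers of $A$ are not enough. Consider the delay line $x_{t+1}[1]=u_t$, $x_{t+1}[i+1]=x_t[i]$ with cost $\|z\|^2$. A late unit disturbance at node $k+1$ is cancelled offline at cost $k+1$. With $k$-step forecasts it is seen one step too late, and it costs at least $N-k$.

## VIII. Conclusion

Competitive distributed control does not require exponential decay. For bounded time-invariant dynamics and well-conditioned costs, a Hautus margin that vanishes at most linearly at $\lambda=1$ gives a graph-independent competitive ratio at bounded communication speed. No faster rate of vanishing does. At this threshold, flow networks show that the price of locality can be of order $1/\kappa$.

Two questions remain open. One is the extension to time-varying dynamics. The other is whether the factor $1+O(1/\kappa)$ of Theorem 2 also holds for the worst-case competitive ratio of every network satisfying Assumption 1.

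## APPENDIX

### A. Proof of Theorem 2

Write $d=\sum_\alpha\omega_\alpha e^\alpha$. Here each $e^\alpha$ is a deterministic impulse at one point $(\tau,j)$, each $\omega_\alpha$ is a linear function of the corresponding $d_\tau[j]$, and the $\omega_\alpha$ are orthonormal in $L^2$.

Let $z$ be the trajectory of an optimal centralized controller, and put $z^\alpha=\mathbb E[\omega_\alpha z]$. Then $Mz^\alpha=e^\alpha$, and by independence $z^\alpha_t=0$ for $t<t_0:=\tau-k$. Bessel's inequality gives
$$\sum_\alpha\operatorname{cost}(z^\alpha)\le\mathbb E\operatorname{cost}(z).$$
The expected cost of a linear controller is the sum of the costs of its responses to the $e^\alpha$. It therefore suffices to replace each $z^\alpha$ by a response that obeys (2).

We delay each node in proportion to its distance from the impulse. For $a\ge0$ let
$$\theta(a)=1-(1-\zeta)\int_0^a\zeta^{\lfloor y\rfloor}dy .$$
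This is a convex combination of $\zeta^{\lfloor a\rfloor}$ and $\zeta^{\lfloor a\rfloor+1}$. Let $\Theta$ apply $\theta(a_i)$ at node $i$, where $a_i=\operatorname{dist}(i,j)/\kappa$. Then $\Theta e^\alpha=e^\alpha$. Since the costs are convex, nonnegative and time-invariant, $\operatorname{cost}(\Theta z^\alpha)\le\operatorname{cost}(z^\alpha)$.

The commutator is an increment:
$$M\Theta-\Theta M=(1-\zeta)E,\qquad E[i,l]=\zeta\,[A\;\;B][i,l]\int_{a_i}^{a_l}\zeta^{\lfloor y\rfloor}dy .$$
Group the nodes into spheres around $j$. Then $E$ has two nonzero block diagonals, and each block has norm at most $L/\kappa$. Hence $\|E\|_\infty\le2L/\kappa$.

Define
$$\tilde z=\Theta z^\alpha-(1-\zeta)SEz^\alpha .$$
By Lemma 1, $M\tilde z=e^\alpha$ and
$$\sqrt{\operatorname{cost}(\tilde z)}\le\big(1+2LC_S\sqrt\chi/\kappa\big)\sqrt{\operatorname{cost}(z^\alpha)} .$$

All terms vanish before $t_0$. The term $(\Theta z^\alpha)_t[i]$ vanishes unless $t-t_0\ge\lfloor a_i\rfloor$. Because $E$ contains a factor $\zeta$, the term $(Ez^\alpha)_t[i]$ vanishes unless $\operatorname{dist}(i,j)\le\kappa(t-t_0)$. Since $S$ has speed $\kappa_S\le\kappa$, the response $\tilde z$ is supported where $\operatorname{dist}(i,j)\le\kappa(t-t_0+1)$. This is (2). ∎

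### B. Proof of Theorem 3

Take the scalar system $A=1+c$, $B=cb$ with $0<b,c\le\frac12$. Its margin at $\lambda$ is $(|\lambda-1-c|^2+c^2b^2)^{1/2}$. Put $r=|\lambda-1|$. If $r\ge2c$, the margin is at least $r/2$. If $r\le2c$, it is at least $br/2$. In both cases it is at least $\psi(r)$ once $c$ is small enough for the given $b$.

Let $T=2t_0$, and let $d$ be a unit impulse at time $t_0$. The single offline input $u_0=-A^{1-t_0}/B$ cancels the impulse on arrival. As $t_0\to\infty$,
$$\operatorname{cost}(OPT)\le(A^2-1)^{-1}+o(1).$$

A competitive controller has zero cost when $d=0$, so it applies no input before time $t_0-k$. Thus
$$1=A^{-t_0}x_T-B\sum_{t=t_0-k}^{T-1}A^{t_0-1-t}u_t .$$
By Cauchy–Schwarz, its cost is at least $(A^2-1)B^{-2}A^{-2k}-o(1)$. Its ratio is therefore at least $4b^{-2}(1+c)^{-2k}$. Choose $b$ small and then $c$ small. ∎

### C. Proof of Theorem 4

**1) Controllers without forecasts.** The Laplacian $BB^\top$ has range $1$. Lemma 2 therefore shows that (4) is $(1,0)$-local and $(1+\Gamma(\beta)^2)$-competitive.

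For the converse, apply a unit impulse along a top left singular vector of $B$ at time $\lfloor T/2\rfloor$, and let $T\to\infty$. Put $y=1/\Gamma(\beta)$. A competitive controller without forecasts is idle until the impulse. In the limit it then pays at least the positive solution of the Riccati equation $V=1+V/(1+\beta^2V)$, which is $V=1/(1-y^2)$.

The limiting offline cost is at most the cost of the two-sided minimum-norm response,
$$\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{|1-e^{\mathrm i\theta}|^2+\beta^2}=\frac{y^2}{1-y^4}.$$
Indeed, that response decays exponentially in both time directions and can be joined from rest at vanishing cost. The quotient of the two costs is $1+\Gamma(\beta)^2$.

**2) Lower bound in (8).** Take paths with $(Bu)[i]=\frac\beta2(u[i]-u[i-1])$ at interior nodes. Suppose each has a $\gamma$-competitive $(\kappa,k)$-local controller.

*Reduction to linear controllers.* Fix $N$ and $T$, and write $\operatorname{cost}(OPT)=d^\top Hd$. Let $d$ be a centered Gaussian vector with $d_0=0$ and covariance $\Xi$. As in team theory [21], project the trajectory in $L^2$ onto the linear functions of $d$.

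This preserves the dynamics and does not increase the expected cost. It also preserves (2), because a linear function orthogonal to an agent's data is independent of those data. Hence, for every $\Xi\succeq0$ of unit trace,
$$\inf_R\operatorname{tr}\big((R^\top R-\gamma H)\Xi\big)\le0,$$
where $R$ ranges over the affine space of linear $(\kappa,k)$-local responses.

The expression is convex in $R$ and linear in $\Xi$, and its maximum over $\Xi$ is coercive in $R$. The minimax theorem gives a single $R$ with $R^\top R\preceq\gamma H$. So $\Pi=RM$ has norm at most $\sqrt\gamma$ on sequences with $x_0=0$. It satisfies $M\Pi=M$ and vanishes on $\ker M$.

*Reduction to a convolution.* Extend $\Pi$ by zero to $\ell^2(\mathbb Z^2;\mathbb R^2)$. Average over all translates that place the origin in the space-time box, and take a weak limit point as $N=T\to\infty$. A fixed translation changes the average by $O(1/N)$ in norm. The limit is therefore a convolution of norm at most $\sqrt\gamma$.

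Its kernel $\pi(t,j)$ is supported in $|j|\le\kappa(t+k+1)$. For $\operatorname{Re}s>\kappa|\operatorname{Re}q|$ put
$$\hat\pi(s,q)=\sum_{t,j}\pi(t,j)e^{-st-qj},\qquad \mathsf m(s,q)=\Big(1-e^{-s},\;-\tfrac\beta2e^{-s}(1-e^{-q})\Big).$$
The row $\mathsf m$ is the symbol of $M$, and $(-\mathsf m_2,\mathsf m_1)^\top$ is the symbol of a finitely supported element of $\ker M$. The two identities for $\Pi$ involve finite stencils and hold away from the boundary of the box. They pass to the limit and give
$$\mathsf m\hat\pi=\mathsf m,\qquad\hat\pi\,(-\mathsf m_2,\mathsf m_1)^\top=0.\tag{14}$$

By the support condition, $e^{-(k+1)s}\hat\pi$ is a power series in the two variables $e^{-(s/\kappa\pm q)/2}\in\mathbb D$. It is the Poisson integral of its values on the torus, which are bounded by $\sqrt\gamma$. Hence $\|e^{-(k+1)s}\hat\pi\|\le\sqrt\gamma$ throughout.

*Long waves.* For $\omega\in\mathbb H$ substitute
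$$s=\varepsilon\kappa(\omega+\omega^{-1}),\qquad q=\varepsilon(\omega-\omega^{-1}).$$
These satisfy $\operatorname{Re}s>\kappa|\operatorname{Re}q|$. By Montel's theorem, $e^{-(k+1)s}\hat\pi$ has a subsequential limit $\Pi_0(\omega)$ as $\varepsilon\to0$. It is holomorphic and bounded by $\sqrt\gamma$.

Divide (14) by $\varepsilon$ and pass to the limit. This shows that $\Pi_0=\mathsf r\,\mathsf m^0$ for a column $\mathsf r$ with $\mathsf m^0\mathsf r=1$, where
$$\mathsf m^0(\omega)=\Big(\kappa(\omega+\omega^{-1}),\;-\tfrac\beta2(\omega-\omega^{-1})\Big)\ne0 .$$
The forecast length no longer appears.

Consider the bounded holomorphic function
$$Y=(\Pi_0)_{21}-(\Pi_0)_{12}=\mathsf r_2\mathsf m^0_1-\mathsf r_1\mathsf m^0_2 .$$
On the imaginary axis $\mathsf m^0$ is purely imaginary. The boundary values therefore satisfy
$$\|\Pi_0\|^2=\|\mathsf r\|^2\|\mathsf m^0\|^2=1+|Y|^2$$
almost everywhere. Hence $|Y|\le\sqrt{\gamma-1}$ on $\mathbb H$.

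Choose $\alpha\in(0,\pi/2)$ with $\tan\alpha=2\kappa/\beta$. At $\omega=e^{\pm\mathrm i\alpha}$ we have $\mathsf m^0_2=\mp\mathrm i\,\mathsf m^0_1$, which forces $Y=\pm\mathrm i\,\mathsf m^0\mathsf r=\pm\mathrm i$. So $\frac12(Y(\omega)-Y(1/\omega))$ vanishes at $\omega=1$ and has modulus $1$ at $e^{\mathrm i\alpha}$. The Schwarz lemma gives
$$1\le\sqrt{\gamma-1}\,\left|\frac{e^{\mathrm i\alpha}-1}{e^{\mathrm i\alpha}+1}\right|=\sqrt{\gamma-1}\,\tan\frac\alpha2=\frac{\sqrt{\gamma-1}}{\Gamma(\beta/\kappa)} .$$
Thus $\gamma\ge\gamma_*:=1+\Gamma(\beta/\kappa)^2$ for every $k$.

**3) Upper bound in (8).** In this part we pair $x_t$ with $u_{t-1}$. A singular value $b\in[0,\beta]$ then has the symbol $\mathsf m=(1-\zeta,-b)$. A causal pair $\mathsf r=(X,V)^\top$ with $\mathsf m\mathsf r=1$ lets $u_t$ depend on $d_{t+1}$, which is allowed when $k\ge1$. It requires no input before time $0$, because $d_0=0$. We set $u_T=0$.

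Call $\mathsf r$ *admissible* if $X_t$ is an even and $V_t$ an odd real polynomial in $b$, both of degree at most $2\kappa t+O(1)$. Substituting $B$ as in Section IV-A then gives a $(\kappa,k)$-local response for all large $k$, independently of the graph.

For every pair below, $\mathsf r\mathsf m$ is bounded on $\mathbb D$ for each $b$. If $\mathsf m\mathsf r=1$, the competitive ratio is therefore at most $\mathcal N(\mathsf r)^2$, where
$$\mathcal N(\mathsf r)=\sup_b\operatorname*{ess\,sup}_{|\zeta|=1}\|\mathsf r\|\,\|\mathsf m\|.$$
We combine three pairs.

*An exact inverse.* The pair $\mathsf r^{(1)}=(X,\zeta U)^\top$ from (4) is admissible. It has $\mathsf m\mathsf r^{(1)}=1$ and $\mathcal N(\mathsf r^{(1)})<\infty$.

*A pair for slow modes.* Put
$$\tilde b=\frac\beta\kappa\big|\sin\big(\kappa\arcsin(b/\beta)\big)\big|,\qquad \phi=\tilde b^2/b^2 .$$
Then $\tilde b^2$ is a polynomial of degree $\kappa$ in $b^2$. So $\phi$ is an even polynomial in $b$, with values in $[0,1]$ and $\phi(0)=1$.

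Let $\tilde X,\tilde U$ be given by (4) with $(\tilde b,\beta/\kappa)$ in place of $(b,\beta)$. The pair
$$\mathsf r^{(2)}=\phi\cdot\big(\tilde X,\;\zeta\,\tilde b\,\tilde U/b\big)^\top$$
is admissible and has $\mathsf m\mathsf r^{(2)}=\phi$. By Lemma 2, on the unit circle,
$$\|\mathsf r^{(2)}\|^2\|\mathsf m\|^2\le(|\tilde X|^2+|\tilde U|^2)(|1-\zeta|^2+\tilde b^2)\le\gamma_* .$$

*A pair for fast modes.* For $b>0$ put $y=1/\Gamma(b)$ and
$$\mathsf r^{(3)}=\frac{(y^2,-y)^\top}{1-y^2\zeta}.$$
Since $by=1-y^2$, we have $\mathsf m\mathsf r^{(3)}=1$. On the unit circle, $\|\mathsf r^{(3)}\|^2\|\mathsf m\|^2=1+y^2\le\gamma_*$.

*Gluing.* Fix $\varepsilon>0$. Choose a continuous cutoff $\psi(b)\in[0,1]$ that equals $1$ near $b=0$ and is supported where $\phi\ge1-\varepsilon$. The function $(1-\psi)\mathsf r^{(3)}$ vanishes near $b=0$, and its Taylor series in $\zeta$ converges uniformly on $\overline{\mathbb D}\times[0,\beta]$.

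By the Weierstrass theorem, it is uniformly within $\varepsilon$ of an admissible pair $\mathsf r^{(4)}$ that is polynomial in $(\zeta,b)$. Likewise $\psi$ is within $\varepsilon$ of an even polynomial $\tilde\psi$. The pair $\mathsf r'=\mathsf r^{(4)}+\tilde\psi\,\mathsf r^{(2)}$ satisfies
$$\mathcal N(\mathsf r')\le\sqrt{\gamma_*}+O(\varepsilon),\qquad \mathsf m\mathsf r'=1-\psi+\psi\phi+O(\varepsilon)=1+O(\varepsilon),$$
and $\mathsf m\mathsf r'$ is a polynomial that is even in $b$.

Finally, $\mathsf r=\mathsf r'+(1-\mathsf m\mathsf r')\,\mathsf r^{(1)}$ is admissible, satisfies $\mathsf m\mathsf r=1$, and has $\mathcal N(\mathsf r)\le\sqrt{\gamma_*}+O(\varepsilon)$. Since $\mathrm{CR}_\beta(\kappa,k)$ is nonincreasing in $k$, letting $\varepsilon\to0$ shows that its limit is at most $\gamma_*$. With part 2, this proves (8). ∎
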